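# Well-Typed Logic Programs Can Be Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typed logic languages usually obtain subject reduction from the *head condition*. Deransart and Smaus proposed two weaker conditions, *semi-genericity* and *type unifiability*. We ask how much longer successful derivations must become when a program is rewritten to fulfil the head condition. The rewriting must preserve the computed answers of an entry predicate with a ground declared type, and it may introduce new types, functions and predicates. For datatypes declared as in ML, the worst case for type-unifiable programs is exactly quadratic. Derivations of length $n$ can always be replaced by derivations of length $O(n^2)$, and for a certain five-clause program every replacement, even a semi-generic one, needs length $\Omega(n^2)$. For the same datatypes, a semi-generic program can be rewritten at the cost of a polylogarithmic factor. For programs that merely have subject reduction for the most general entry query, the worst case is exponential.

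**Keywords:** logic programming, prescriptive types, head condition, type skeleton, nested datatype, derivation length

## 1 Introduction

A prescriptive type system rejects some programs so that the others can be run without inspecting types [MO84]. The usual means to this end is the *head condition*: the head of a clause must have the declared type of its predicate, up to renaming [HT92, LR91]. Deransart and Smaus [DS00] showed that less is needed. It suffices that the types of unified terms can be unified too, which holds for their *semi-generic* programs and, more generally, for *type-unifiable* ones.

They also gave a specification whose obvious implementations violate the head condition, and then found a less obvious implementation that fulfils it. In that instance only convenience is lost. We ask whether more can be lost:

> Can the head condition exclude every fast program for a task, and if so, how slow are the remaining ones?

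We count the resolution steps of successful derivations, and compare programs having the same computed answers for a predicate $p$ with a ground declared type. The upper bounds below assume that datatypes are declared as in ML, nested datatypes [BM98] included. The lower bounds use such datatypes, and they hold against programs with arbitrary further declarations.

1. Every type-unifiable program can be made to fulfil the head condition, with derivations of length $n$ growing to $O(n^2)$ (Thm. 5).
2. This is optimal, even if the new program only has to be semi-generic (Thm. 3), and even if it only has to agree with the old one on ground queries (Cor. 4).
3. A polylogarithmic factor suffices if the type-unifiable program uses only type constructors of arity at most one (Thm. 5), or if it is semi-generic (Thm. 10).
4. If the program only has subject reduction for the query $p(\bar x)$, the worst case is $2^{\Theta(n)}$ (Thms. 5 and 12).

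Apart from [DS00], the closest earlier work is that of Kahrs [K96], who showed that ML's typing of recursion makes some computable functions undefinable. Seidel and Voigtländer [SV11] derive statements about cost from polymorphic types. Our results have the form of Pippenger's comparison of pure and impure Lisp [P97], where a lower bound for all programs of a restricted language is matched by a simulation. We know of no earlier bounds of this kind for the head condition. Two classical ideas are used in the proofs: the area argument for the quadratic Dehn function of $\mathbb Z^2$ (see [E92]), and congruence closure [DST80].

Section 2 fixes the notation. Section 3 proves the quadratic lower bound, and Section 4 gives the translations. Section 5 treats subject reduction on its own and compares the conditions. Section 6 lists limitations and open points.

## 2 Preliminaries

Programs are finite sets of definite clauses [L87], and resolution ignores types. The predicate $=$ is defined by the fact `X = X`. *Quasi-linear in $n$* means $O(n\log^c n)$ for some constant $c$. Constants may depend on the programs under discussion.

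### 2.1 Skeletons and Their Cost

A **skeleton** $S$ [DM93] is a finite ordered tree whose nodes are labelled with clauses, renamed apart. A node has one child for each body atom. This child is either labelled with a clause for the predicate of that atom, or is a leaf $\bot$. The set $Eq(S)$ equates each body atom with the head of its child, unless the child is $\bot$.

We call $S$ **proper** if $Eq(S)$ is unifiable, **complete** if it contains no $\bot$, and a skeleton **for $p$** if its root is a clause for $p$. Its number of nodes is $|S|$.

**Definition 1.** The **answer** $ans(S)$ of a proper complete skeleton is the head of its root under an MGU of $Eq(S)$. Answers are taken up to renaming. The **cost** $cost_P(a)$ of an answer $a$ is the least $|S|$ with $ans(S)=a$. Two programs are **$p$-equivalent** if their skeletons for $p$ yield the same answers.

Refutations of a query $p(\bar s)$ in $n$ steps correspond to skeletons with $n$ nodes whose answer unifies with $p(\bar s)$ [DM93]. Thus $p$-equivalence, and upper bounds on cost, carry over to all such queries.

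Let $\approx$ be the least equivalence on the term occurrences in $S$ that relates

- all occurrences of the same variable,
- corresponding arguments of the two sides of each equation in $Eq(S)$, and
- corresponding arguments of any two related occurrences with the same function symbol.

**Proposition 1** [PW78]. Let $S$ be proper. Form the graph of $\approx$-classes in which a class containing $f(t_1,\dots,t_m)$ is labelled $f$ and points to the classes of $t_1,\dots,t_m$, while every other class is labelled with a variable of its own. This graph is acyclic, and its unfolding gives an MGU of $Eq(S)$. Properness can be decided, and the graph computed, in linear time.

### 2.2 Typed Programs

We use the type system of [DS00]. Types are terms over finitely many constructors, at least one of them a constant, and parameters. Each function symbol has a declared type $\tau_1,\dots,\tau_m\to\tau$ that is **transparent**: $pars(\tau_1,\dots,\tau_m)\subseteq pars(\tau)$. Hence the type of a term determines the types of its subterms. The symbol is **ordinary** if $\tau=K(u_1,\dots,u_r)$ for distinct parameters $u_i$, as in an ML datatype declaration.

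In a well-typed clause, each variable has one type, and each occurrence of a function or predicate symbol has an instance of its declared type. All clauses are assumed well typed, and for each we fix a most general typing.

Throughout, **$p$ has a ground declared type** $(\gamma_1,\dots,\gamma_q)$. Other predicates may be polymorphic. When a program is replaced by a $p$-equivalent one, constructors and symbols may be added, but $p$ and the existing function symbols keep their declarations.

**Definition 2.** A clause fulfils the **head condition** if its head has a variant of the declared type.

Suppose the argument positions of each predicate are divided into *head-generic* and *body-generic* ones, written in this order. A clause
$$p_0(\bar t_0,\bar s_{m+1})\leftarrow p_1(\bar s_1,\bar t_1),\dots,p_m(\bar s_m,\bar t_m)$$
is **semi-generic** if

1. each $\bar t_i$ has a variant of its declared type,
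2. the parameter sets $W_0,\dots,W_m$ of these variants are pairwise disjoint, and
3. for $1\le i\le m$, the type of $\bar s_i$ has no parameter in $W_i\cup\dots\cup W_m$.

A program has either property if all its clauses do.

In [DS00, Def. 11], our third requirement is printed without the type substitution. We read it as referring to the types in the clause, as the proof and example there do.

**Definition 3.** The **type skeleton** of $S$ is obtained by replacing the arguments of all atoms with their types, the parameters of different nodes being renamed apart. A program is

- **type-unifiable** if every skeleton for $p$ has a proper type skeleton;
- **safe** if every *proper* skeleton for $p$ has a proper type skeleton.

It has **subject reduction** (for the query $p(\bar x)$) if, for every proper skeleton for $p$, the atoms under the MGU are well typed for one common variable typing.

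By [DS00, Secs. 3 and 4],
$$\text{head condition}\Rightarrow\text{semi-generic}\Rightarrow\text{type-unifiable}\Rightarrow\text{safe}\Rightarrow\text{subject reduction}.$$

## 3 A Quadratic Lower Bound

We first give a type-unifiable program with short derivations. We then show that, in a semi-generic program, unified terms agree on more than their types, and we use this to count nodes.

### 3.1 A Fast Program

**Example 1.** Take the constructors `int`/0, `bool`/0, `list`/1 and `grid`/2, with the following declarations.

```
e : -> grid(U,V)
l : grid(list(U),V) -> grid(U,V)
r : grid(U,list(V)) -> grid(U,V)

swap : grid(int,bool), grid(int,bool)
ls   : grid(U,V),  grid(U',V),  grid(U,V'), grid(U',V')
rs   : grid(U',V), grid(U',V'), grid(U,V),  grid(U,V')
```

Let $P_{swap}$ be the program

```
swap(A,C) <- ls(A,B,D,X), rs(B,X,C,D).

ls(X,X,Y,Y).
ls(l(A),X,l(B),Y) <- ls(A,X,B,Y).

rs(X,X,Y,Y).
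rs(r(A),X,r(B),Y) <- rs(A,X,B,Y).
```

Its answers for `swap` are the atoms
$$a_{m,n}=\mathtt{swap}(\mathtt l^m\mathtt r^n(X),\ \mathtt r^n\mathtt l^m(X)),$$
and $a_{m,n}$ has cost $m+n+3$.

The program is type-unifiable. The recursive clause for `ls` replaces $U$ by $\mathtt{list}(U)$, and the fact requires $U=U'$. The clauses for `rs` do the same for $V$ and $V'$. So if a skeleton uses the two recursive clauses $m$ and $n$ times, its type equations are solved with $U'=\mathtt{list}^m(\mathtt{int})$ and $V'=\mathtt{list}^n(\mathtt{bool})$. Only the two facts violate the head condition.

### 3.2 Marked Types

We regard a type substitution as a tuple of types indexed by parameters, and a type as a tuple of length one.

**Definition 4.** A **marking** consists of two things:

- a class of **marked tuples**, which are tuples of ground types carrying extra information and can be restricted to subsets of their indices;
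- an operation which, given a marked tuple $\Theta$ indexed by parameters and a tuple $\Lambda$ of types over these parameters, yields a marked tuple $\Lambda*\Theta$ with underlying types $\Lambda\Theta$.

We require the following.

- **(M1)** $\Lambda*\Theta$ depends only on the restriction of $\Theta$ to $pars(\Lambda)$. Marked tuples with disjoint index sets have a common extension.
- **(M2)** For the range $\tau$ of each function symbol there is a map $\alpha\mapsto\alpha|\tau$ such that $((\tau\Lambda)*\Theta)|\tau=\Lambda*\Theta$ whenever $\Lambda$ is indexed by $pars(\tau)$.

Let $S$ be a complete skeleton for $p$ of a semi-generic program. We identify each $W_i$ with the declared parameters that it renames. A depth-first traversal gives each node $\nu$ a marked tuple $\Theta_\nu$, indexed by the parameters of its clause.

The part indexed by $W_0$ is supplied by the parent; at the root, $W_0$ is empty. Parameters outside $W_0\cup\dots\cup W_m$ receive a type constant, marked in a fixed way. Then, for $i=1,\dots,m$, we treat the $i$th child $\nu'$ as follows.

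1. Let $\Lambda$ instantiate the declared type of $\bar s_i$ to its type in the clause. By Def. 2(3), $\Theta_\nu$ is already defined on $pars(\Lambda)$. Supply $\Lambda*\Theta_\nu$ to $\nu'$, and process $\nu'$.
2. Let $\Lambda'$ instantiate the declared type of the body-generic arguments in the head of $\nu'$. Extend $\Theta_\nu$ to $W_i$ by $\Lambda'*\Theta_{\nu'}$.

An occurrence of type $\sigma$ at $\nu$ has the **marked type** $\sigma*\Theta_\nu$. The marking is **associative on $S$** if
$$\sigma*(\Lambda*\Theta_\nu)=(\sigma\Lambda)*\Theta_\nu$$
whenever $\sigma\Lambda$ is the type, at $\nu$, of an argument of a function symbol or of a member of some $\bar s_i$ ($1\le i\le m+1$). Here $\sigma$ is the declared type of that position, and $\Lambda$ is the substitution for that function symbol or vector.

**Lemma 2.** Let $S$ be proper and the marking associative on $S$. Then all occurrences in a $\approx$-class have the same marked type. If a class has marked type $\alpha$ and label $f:\tau_1,\dots,\tau_m\to\tau$, then its $i$th successor has marked type $\tau_i*(\alpha|\tau)$.

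**Proof:** Let $f(t_1,\dots,t_m)$ occur at $\nu$ with type $\tau\Lambda$ and marked type $\alpha$. The marked type of $t_i$ is
$$(\tau_i\Lambda)*\Theta_\nu=\tau_i*(\Lambda*\Theta_\nu)=\tau_i*(\alpha|\tau).$$
Hence "having the same marked type" is closed under the third rule for $\approx$. It is closed under the first, since a variable has one type in its clause.

For the second rule, one of two corresponding arguments belongs to a vector $\bar s_i$ at some node $\nu$, and has marked type $(\sigma\Lambda)*\Theta_\nu$. The other has the declared type $\sigma$. By construction and (M1), its marked type is $\sigma*(\Lambda*\Theta_\nu)$. The two are equal by associativity. $\square$

The same proof applies if equality of marked tuples is replaced by an equivalence that is respected by $*$ and by the maps in (M2).

### 3.3 The Area Between Two Words

Let $w$ be a word over $\{\mathtt l,\mathtt r\}$ and $w'$ a rearrangement of it. Define $area(w,w')$ as the number of pairs $(i,j)$ such that the $i$th `l` precedes the $j$th `r` in exactly one of the two words. If the words are drawn as lattice paths, this is the number of unit squares between them.

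**Theorem 3.** Let $P$ be a semi-generic program over any extension of the signature of Ex. 1. There is a constant $c>0$ such that every answer $\mathtt{swap}(w(X),w'(X))$ of $P$, where $w'$ is a rearrangement of $w$, has cost at least $area(w,w')/c$. In particular, if $P$ is `swap`-equivalent to $P_{swap}$, then
$$cost_P(a_{m,n})\ge mn/c .$$

**Proof:** Fix distinct ground types $A$ and $B$. We define a marking that records which of them was built first.

A marked tuple carries one bit for each pair $(x,y)$, where $x$ is an occurrence of $A$ in the tuple and $y$ is an occurrence of $B$. An occurrence in $\Lambda\Theta$ is *old* if it lies at or below a parameter of $\Lambda$, so that it is a copy of an occurrence in $\Theta$. Otherwise it is *new*. In $\Lambda*\Theta$, the pair $(x,y)$ receives

- the bit of the original pair in $\Theta$, if both are old;
- the bit 1, if $x$ is old and $y$ is new;
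- the bit 0, if $x$ is new.

For the common extension in (M1), give the bit 0 to pairs that straddle the two tuples. For (M2), read off the subterms of $\alpha$ at the leftmost occurrence of each parameter in $\tau$, together with their bits.

Let $S$ be a skeleton with the given answer. The types underlying $\Theta_\nu$ do not depend on $A$ and $B$. We say that $\nu$ **builds** the types $\rho\Theta_\nu$, where $\rho$ ranges over the non-parameter subterms of the types of term occurrences at $\nu$. A node builds at most $c_0$ types, for a constant $c_0\ge1$ depending only on $P$.

*If no node builds both $A$ and $B$, the marking is associative on $S$.* Consider a pair $(x,y)$ in $\sigma\Lambda\Theta_\nu$. By assumption, at least one of $x,y$ comes from $\Theta_\nu$.

- If both do, both sides of the associativity equation copy the bit from $\Theta_\nu$.
- If only $x$ does, both sides give 1, whether $y$ is created by $\Lambda$ or by $\sigma$.
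- If only $y$ does, both sides give 0, whether $x$ is created by $\Lambda$ or by $\sigma$.

Now take a pair $(i,j)$ counted by $area(w,w')$, and let $A=\mathtt{list}^i(\mathtt{int})$ and $B=\mathtt{list}^j(\mathtt{bool})$. Suppose that no node builds both, so that Lemma 2 applies.

Follow $w$ through the graph of Prop. 1, starting from the first argument of the root. The initial type $\mathtt{grid(int,bool)}$ contains neither $A$ nor $B$. The only occurrence of $A$ appears as a new one at the $i$th `l`, and the only occurrence of $B$ at the $j$th `r`. Once both are present, their bit is copied. So at the class of $X$, the bit is 1 exactly if the $i$th `l` precedes the $j$th `r` in $w$.

Following $w'$ from the second argument leads to the same class, with the opposite bit. This is a contradiction. Hence, for each of the $area(w,w')$ pairs, some node builds both types, and $c_0^2|S|\ge area(w,w')$.

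The last claim follows from $area(\mathtt l^m\mathtt r^n,\mathtt r^n\mathtt l^m)=mn$. $\square$

The bound does not depend on the requirement to preserve non-ground answers.

**Corollary 4.** Let $P$ and $c$ be as in Thm. 3. Suppose that $P$ and $P_{swap}$ succeed on the same queries $\mathtt{swap}(s,t)$ with $s,t$ ground terms over `l`, `r`, `e`. Then for all $m,n\ge1$, one of these queries has a refutation of length $m+n+3$ in $P_{swap}$, but none shorter than $mn/c$ in $P$.

**Proof:** Up to renaming, $P$ has finitely many skeletons of size below $mn/c$. Choose $N$ larger than the depth of all their answers, and consider the query
$$\mathtt{swap}(\mathtt l^m\mathtt r^n\mathtt l^N(\mathtt e),\ \mathtt r^n\mathtt l^m\mathtt l^N(\mathtt e)).$$
It is an instance of $a_{m,n}$. Suppose it is also an instance of one of those answers. That answer then has the form $\mathtt{swap}(w(X),w'(X'))$.

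In every ground query on which $P_{swap}$ succeeds, the two arguments have the same size. Therefore $X=X'$. So for some word $z$ we have $wz=\mathtt l^m\mathtt r^n\mathtt l^N$ and $w'z=\mathtt r^n\mathtt l^m\mathtt l^N$. These two words differ at position $m+n$, and hence $|w|\ge m+n$. It follows that $area(w,w')=mn$, contradicting Thm. 3. $\square$

## 4 Restoring the Head Condition

We now show that, for ordinary function symbols, no safe program is worse than Ex. 1.

**Theorem 5.** Let all function symbols be ordinary, and let all answers of $P$ for $p$ be well typed. One can construct a $p$-equivalent program $P'$ that fulfils the head condition and uses only ordinary function symbols. For each answer $a$, with $n=cost_P(a)$, the value $cost_{P'}(a)$ is

1. $O(n^2)$, if $P$ is safe;
2. quasi-linear in $n$, if $P$ is safe and its type constructors have arity at most one;
3. $2^{O(n)}$ in any case.

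The program $P'$ first computes a description of the answer, using a single monomorphic type, and then builds the answer. The difficulty is sharing. A subterm may be needed in two branches of the derivation, each of which has built its type separately. No clause can exploit the fact that these two types happen to be equal.

### 4.1 Typed Graphs and Plans

**Definition 5.** A **graph** for a well-typed atom $p(t_1,\dots,t_q)$ is an acyclic graph with $q$ roots, from which all vertices are reachable, that unfolds to $t_1,\dots,t_q$. Its vertices are labelled with function symbols or with pairwise distinct variables. We write $t_v$ for the term at vertex $v$. The graph is **typed** if all positions represented by $v$ have the same type $\sigma_v$.

The next lemma needs only transparency.

**Lemma 6.** Let $S$ be a proper complete skeleton for $p$ with a well-typed answer. Then $ans(S)$ has a typed graph with $M$ vertices, where $M=O(|S|)$ if the type skeleton of $S$ is proper, and $M=2^{O(|S|)}$ otherwise. The graph can be computed in time quasi-linear in $|S|+M$.

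**Proof:** Take the part of the graph of Prop. 1 that is reachable from the head of the root, and test whether the type skeleton is proper.

If it is, instantiate the typings of all clauses with a ground unifier of the type equations. Then $\approx$-related occurrences have equal types; for the third rule this follows from transparency. So the graph is typed.

Otherwise, unfold the graph, keeping only the variables shared. The result is typed since the answer is well typed. $\square$

Let $k\ge1$ bound the arities of the type constructors, and let $h$ bound the depth of the declared types. A **vector** is a sequence of at most $k$ types. Write the range of each function symbol as $K(u_1,\dots,u_r)$, using fixed parameters $\bar u=(u_1,\dots,u_k)$.

A **step** is a vector of types of depth at most $h$ over $\bar u$. The set $\mathcal S$ of steps is finite. For a step $s$ and a vector $\bar x$, let $s[\bar x]$ be the result of replacing each $u_i$ by $x_i$. It is defined if $s$ mentions no $u_i$ beyond the length of $\bar x$.

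**Definition 6.** A **route** is a word $\pi$ over $\mathcal S$ whose **value** $[\![\pi]\!]$ is defined, where $[\![\varepsilon]\!]=()$ and $[\![\pi s]\!]=s[\,[\![\pi]\!]\,]$.

A **plan** for a typed graph consists of a finite prefix-closed set $\Pi\ni\varepsilon$ of routes and, for each non-variable vertex $v$ with $\sigma_v=K(\bar y)$, a route $\pi_v\in\Pi$ with value $\bar y$. A **port** is a route $\pi s$ with $\pi\in\Pi$.

If $v$ is labelled $f:\tau_1,\dots,\tau_m\to\tau$ and has successors $v_1,\dots,v_m$, then the port $\pi_v(\tau)$ is a **use** of $v$, and $\pi_v(\tau_i)$ is a use of $v_i$. The one-step route $(\gamma_i)$ is a use of the $i$th root.

Every use of $v$ has the value $(\sigma_v)$.

**Lemma 7.** A typed graph with $M$ vertices has a plan with $|\Pi|\le M+1$, computable in linear time.

**Proof:** Suppose $\pi(\rho)$ is a route with value $(K(\bar y))$. Then some one-step extension of a prefix of $\pi$ has value $\bar y$. Indeed, if $\rho=K(s)$, take $\pi s$. If $\rho=u_i$, then $\pi=\pi's$, and we continue with $\pi'(s_i)$.

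Start with $\Pi=\{\varepsilon\}$ and treat the vertices in topological order. When $v$ is reached, one of its uses is known, and so $\pi_v$ is found by adding at most one route to $\Pi$. This takes constant time if the outcomes for $u_1,\dots,u_k$ are stored with each route. $\square$

### 4.2 The Translation

We add type constants $code$ and $o$, and a constructor $d$ of arity $2k$. In $d(\bar x;\bar y)$, both vectors are padded with $o$ to length $k$. Let $\#$ be a new letter, with $\#[\bar x]=\bar x$. We add one ordinary function symbol `rec` with range $d(\bar u;\bar u')$. Its arguments are the following **fields**.

| field | type |
|---|---|
| $L_a$, for $a\in\mathcal S\cup\{\#\}$ | $d(a[\bar u];\ \bar u')$ |
| $R_a$, for $a\in\mathcal S\cup\{\#\}$ | $d(\bar u;\ a[\bar u'])$ |
| $col$ | $d(();\ \bar u)$ |
| $cat_j$, for $2\le j\le k$ | $d((u_1,\dots,u_{j-1},u'_1);\ ())$ |
| $con_K$, for each original constructor $K/r$ | $d((K(u_1,\dots,u_r));\ ())$ |
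| $0$ and $1$ | $d(\bar u;\ \bar u')$ |
| $val$ | $u_1$ |

For each field $F$, a fact defines a predicate $sel_F(X,Y)$ that extracts $F$ from a `rec` term. In a clause body, $X.F$ abbreviates a fresh variable $Y$ together with the atom $sel_F(X,Y)$. For a word $\alpha=a_1\dots a_n$, we write $X.L_\alpha$ for $X.L_{a_1}\cdots L_{a_n}$, and likewise for $R$ and for binary words.

In the following clauses, $a$ and $b$ range over $\mathcal S\cup\{\#\}$, and $i$ ranges over $\{0,1\}$. Lists, bits, letters and commands are built from new symbols over the type $code$.

$$
\begin{array}{l}
get([\,],X,Y)\leftarrow Y=X.val.\\
get([i|I],X,Y)\leftarrow get(I,X.i,Y).\\[1ex]
weave([\,],G,X).\\
weave([a(T)|Ts],G,X)\leftarrow strip_a(G,X),\ weave(T,G,X.L_a),\ weave(Ts,G,X).\\[1ex]
strip_a([\,],X).\\
strip_a([b(T)|Ts],X)\leftarrow X.L_a.R_b=X.R_b.L_a,\ strip_a(T,X.R_b),\ strip_a(Ts,X).\\[1ex]
run([\,],A,B,C).\\
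run([\mathit{command}|Ts],A,B,C)\leftarrow \mathit{body},\ run(Ts,A,B,C).
\end{array}
$$

The last clause has one version for each command below, where $H_s$ abbreviates $A.L_s.L_\#$.

| command | body |
|---|---|
| $\mathtt{down}_s(T)$ | $run(T,\ A.L_s,\ B.R_s,\ C.L_s.R_s)$ |
| $\mathtt{up}_{s,t}$, for $t=()$, or $t=(u_i)$ with $i$ at most the length of $s$ | $A.L_s.L_t.L_\#=H_{t[s]}$ |
| $\mathtt{col}_s$ | $H_s.col=B.R_s.R_\#$ |
| $\mathtt{cat}_s$, for $s$ of length $j\ge2$, with $s'=(s_1,\dots,s_{j-1})$ and $t=(s_j)$ | $H_s=C.L_{s'}.L_\#.R_t.R_\#.cat_j$ |
| $\mathtt{con}_s$, for $s=(K(s'))$ | $H_s=H_{s'}.con_K$ |
| $\mathtt{fun}_f(I_0,\dots,I_m)$, for $f:\tau_1,\dots,\tau_m\to\tau$ | $get(I_0,H_{(\tau)},f(Y_1,\dots,Y_m))$ and all $get(I_i,H_{(\tau_i)},Y_i)$ |

The declared types are as follows. The argument $X$ has type $d(\bar u;\bar u')$, and the argument $Y$ of $get$ has type $u_1$. The arguments $A,B,C$ of $run$ have types $d(\bar u;())$, $d(();\bar u)$ and $d(\bar u;\bar u)$. All other arguments of these predicates have type $code$.

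Every clause can be typed with its head at the declared type. In $strip_a$, both sides of the equation have type $d(a[\bar u];b[\bar u'])$. In `up`, both have type $d(t[s];())$. In `col` they have type $d(();s)$, and in `cat` and `con` they have type $d(s;())$. So all clauses fulfil the head condition.

Now fix a typed graph with $M$ vertices and a plan. Give the vertices distinct binary addresses $e_v$ of length $O(\log M)$.

Let $\Gamma$ consist of $\varepsilon$, all ports $\rho$, and all words $\rho\#$. This set is prefix-closed. We encode it as a term $g$, namely the list of the terms $a(g_a)$ for the letters $a\in\Gamma$, where $g_a$ encodes $\{\alpha\mid a\alpha\in\Gamma\}$ in the same way.

The **script at** $\pi\in\Pi$ is the list of the following commands:

- for each $\pi s\in\Pi$, the command $\mathtt{down}_s$ applied to the script at $\pi s$, and all commands $\mathtt{up}_{s,t}$;
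- for each port $\pi s$, those of $\mathtt{col}_s$, $\mathtt{cat}_s$, $\mathtt{con}_s$ that exist;
- for each vertex $v$ with $\pi_v=\pi$, label $f$ and successors $v_1,\dots,v_m$, the command $\mathtt{fun}_f(e_v,e_{v_1},\dots,e_{v_m})$.

Let $sc$ be the script at $\varepsilon$, and let $e^1,\dots,e^q$ be the addresses of the roots. Consider the query
$$weave(g,g,Z),\ \ run(sc,Z,Z,Z),\ \ get(e^i,\,Z.L_{(\gamma_i)}.L_\#,\,X_i)\quad(1\le i\le q).\tag{Q}$$
Its ground arguments determine every choice of clause, and hence one complete skeleton. We call a unifier of this skeleton a **solution**.

The term $Z$ may be pictured as a table whose rows and columns are indexed by ports. The row $H(\rho)=Z.L_{\rho\#}$ is called the **hub** of $\rho$. The hub of a compound vector is stored in the entry determined by its two parts. In this way, unification itself carries out congruence closure on types.

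**Lemma 8.** In every solution, ports with the same value have the same hub.

**Proof:** For all $\alpha a,\beta b\in\Gamma$, the call of $weave$ imposes
$$Z.L_\alpha.R_\beta.L_a.R_b=Z.L_\alpha.R_\beta.R_b.L_a .$$
Induction on $\beta$ gives the first equation below, for $\alpha a,\beta\in\Gamma$. Induction on $\alpha$ then gives the second, for $\alpha,\beta\in\Gamma$.
$$Z.L_\alpha.R_\beta.L_a=Z.L_{\alpha a}.R_\beta,\qquad Z.R_\beta.L_\alpha=Z.L_\alpha.R_\beta.\tag{1}$$
So the script at $\pi$ is run with $A=Z.L_\pi$, $B=Z.R_\pi$ and $C=Z.L_\pi.R_\pi$.

For ports $\rho_1,\rho_2$, put $E(\rho_1,\rho_2)=Z.L_{\rho_1\#}.R_{\rho_2\#}$. By (1) and the `col` commands,
$$E(\rho_1,\rho_2)=H(\rho_1).R_{\rho_2\#}=H(\rho_2).col.L_{\rho_1\#}.\tag{2}$$

We now use induction on the number of symbols in the value of a port $\pi s$.

*Length 0.* The `up` commands equate $H(\pi s)$ with the hub of the one-step route $()$.

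*Length 1.* Let the value be $(K(\bar y))$. If $s=(u_i)$, an `up` command gives a shorter port with the same value and the same hub. So we may assume $s=(K(s'))$. Then $H(\pi s)=H(\pi s').con_K$. The port $\pi s'$ has the smaller value $\bar y$, so its hub depends only on $\bar y$.

*Length $j\ge2$.* Split $s$ into $s'$ and $t$ as in $\mathtt{cat}_s$. That command and (1) give $H(\pi s)=E(\pi s',\pi t).cat_j$. By the inductive hypothesis and the first form in (2), the entry is unchanged if $\pi s'$ is replaced by any port with the same value. By the second form, the same holds for $\pi t$. So $H(\pi s)$ depends only on the value of $\pi s$. $\square$

We must also check that all these identifications pass the occur check.

**Lemma 9.** There is a solution with $X_i=t_i$ for $1\le i\le q$.

**Proof:** For $\alpha\in\Gamma$, let $\hat\alpha$ be the vector $[\![\rho]\!]$ if $\alpha=\rho\#$, and let it be the route $\alpha$ otherwise. Vectors and routes are kept distinct. On the states $\langle\hat\alpha,\hat\beta\rangle$ we draw the following edges, whenever both ends exist:

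- $L_a$ from $\langle\alpha,y\rangle$ to $\langle\widehat{\alpha a},y\rangle$, for $\alpha a\in\Gamma$;
- $R_b$ from $\langle x,\beta\rangle$ to $\langle x,\widehat{\beta b}\rangle$, for $\beta b\in\Gamma$;
- $col$ from $\langle\bar x,\varepsilon\rangle$ to $\langle\varepsilon,\bar x\rangle$;
- $cat_j$ from $\langle\bar x,\bar y\rangle$ to $\langle\bar x\bar y,\varepsilon\rangle$, for vectors of lengths $j-1\ge1$ and $1$;
- $con_K$ from $\langle\bar y,\varepsilon\rangle$ to $\langle(K(\bar y)),\varepsilon\rangle$.

Each state has at most one outgoing edge for each field. Call $\langle\bar x,\varepsilon\rangle$, with $\bar x$ a vector, a hub state.

The $L$ and $R$ edges alone form no cycle, and every other edge begins or ends in a hub state. A path from one hub state to the next has one of three forms: a $con$ edge; $R$ edges followed by $cat$; or $col$, then $L$ edges, then $cat$. In each case the vector gains symbols. So there is no cycle at all.

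For each type $\sigma$ of a vertex, attach to $\langle(\sigma),\varepsilon\rangle$ a finite tree of $0$ and $1$ edges. For each $v$ with $\sigma_v=\sigma$, put $t_v$ into the $val$ field at the end of the path $e_v$.

Unfold the states into finite `rec` terms, filling absent fields with a variable, and let $Z$ be the term of $\langle\varepsilon,\varepsilon\rangle$. The script at $\pi$ is then run on the terms of $\langle\pi,\varepsilon\rangle$, $\langle\varepsilon,\pi\rangle$ and $\langle\pi,\pi\rangle$. In every equation of $strip$, `up`, `col`, `cat` and `con`, the two sides lead to the same state. Every call of $get$ made with address $e_v$ by `fun` or by (Q) returns $t_v$. So all equations hold. $\square$

**Proof of Theorem 5:** Consider any solution of (Q). By Lemma 8, the term $Y_v=H(\rho).e_v.val$ is the same for all uses $\rho$ of $v$. The `fun` commands give $Y_v=f(Y_{v_1},\dots,Y_{v_m})$. Hence $(X_1,\dots,X_q)$ is an instance of $(t_1,\dots,t_q)$. By Lemma 9, a most general solution exists and makes it a variant.

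Define a predicate $front$, with all arguments of type $code$, as follows. It generates a ground term naming an arbitrary complete skeleton $S$ of $P$ for $p$, in $|S|$ steps. It fails if $S$ is not proper. Otherwise it deterministically computes $g$, $sc$ and $e^1,\dots,e^q$ by Lemmas 6 and 7.

On a random access machine, this computation takes time quasi-linear in $|S|+M$. A definite program can simulate each instruction in polylogarithmically many steps, by keeping numbers as bit lists and the memory as a binary trie. Since only the type $code$ is involved, the head condition holds trivially.

The only clause of $P'$ for $p$ has the head $p(X_1,\dots,X_q)$. Its body calls $front$ and then (Q), with $Z$ of type $d(();())$. By the first paragraph, $P'$ is $p$-equivalent to $P$.

The call of $weave$ takes $O(|\Gamma|^2)=O(M^2)$ steps. Everything else is quasi-linear in $|S|+M$. So Lemma 6 gives claims 1 and 3.

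For claim 2, take $k=1$. There are then no `cat` commands, and the remaining cases of Lemma 8 use neither (1) nor (2). So we omit the call of $weave$. $\square$

### 4.3 Translating Semi-generic Programs

For a semi-generic program, the original derivation already shows how shared subterms can be passed around. The quadratic table is then unnecessary.

**Theorem 10.** Let all function symbols be ordinary, and let $P$ be semi-generic. There is a $p$-equivalent program $P'$ fulfilling the head condition such that $cost_{P'}(a)$ is quasi-linear in $cost_P(a)$.

We enlarge $k$ so that it also bounds the number of parameters in each declared type. We enlarge $h$ so that it bounds the depth of all types in the clauses of $P$.

**Definition 7.** The **basic pairs** of a plan are the pairs of routes $(\pi\,s\,t,\ \pi\,t[s])$ with $\pi\in\Pi$. Let $\equiv$ be the least equivalence on routes that contains the basic pairs and satisfies $\rho\equiv\rho'\Rightarrow\rho s\equiv\rho's$. The plan is **coherent** if any two uses of the same vertex are equivalent.

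Equivalent routes have the same value.

**Lemma 11.** Under the assumptions of Thm. 10, let $S$ be a proper complete skeleton for $p$. The graph of Lemma 6 has a coherent plan with $|\Pi|=O(|S|)$, computable in quasi-linear time.

**Proof:** Since $P$ is safe, the vertices of the graph are $\approx$-classes. Order the parameters of each declaration, and order each $W_i$ accordingly. If a vector $\bar\rho$ has its parameters in an ordered set $V$, let $\bar\rho/V$ be the step obtained by renaming the elements of $V$, in order, to $u_1,u_2,\dots$. Write $\Lambda_V$ for the subtuple of $\Lambda$ with indices in $V$.

*The marking.* In a marked tuple, a *label* is attached to each subtuple, and to each subtuple of the arguments of each constructor occurrence. The label is either $\bot$ or a route having that subtuple as its value. Empty subtuples have the label $\varepsilon$. We write $\Theta(V)$ for the label of the subtuple of $\Theta$ with indices in $V$.

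In $\Lambda*\Theta$, constructor occurrences copied from $\Theta$ keep their labels. Any other nonempty labelled subtuple comes from a vector $\bar\rho$ within $\Lambda$. It receives the label
$$lab_\Theta(\bar\rho)=\Theta(V)\,(\bar\rho/V),\qquad V=pars(\bar\rho),$$
which is $\bot$ if $\Theta(V)=\bot$. We need $*$ only for tuples $\Lambda$ within the bounds $k$ and $h$.

In a common extension, subtuples meeting both parts get $\bot$. So do parameters outside the $W_i$. Thus (M1) holds. For (M2), take the arguments of the outermost constructor, which is possible because function symbols are ordinary.

Let $\Pi$ consist of the routes $\Theta_\nu(V)$ and their one-step extensions. Each route $\Theta_\nu(V)$ is either $\varepsilon$ or a one-step extension of such a route at a neighbouring node. So $\Pi$ is prefix-closed, has $O(|S|)$ elements, and is computed in one traversal of $S$.

*Associativity.* We compare labels up to $\equiv$. This comparison is respected by $*$ and by the maps in (M2).

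The marked types $\sigma*(\Lambda*\Theta_\nu)$ and $(\sigma\Lambda)*\Theta_\nu$ can differ only at vectors $\bar\rho$ within $\sigma$ for which $V=pars(\bar\rho)$ is nonempty. Let $V'=pars(\Lambda_V)$ and $\pi=\Theta_\nu(V')$. The two labels are
$$\pi\,(\Lambda_V/V')\,(\bar\rho/V)\qquad\text{and}\qquad\pi\,(\bar\rho\Lambda/V').$$
They are both $\bot$, or they form a basic pair. So Lemma 2 applies.

The marked types of the roots contain no $\bot$, since the $\gamma_i$ are ground. By the formula for successors in Lemma 2, the same holds for all vertices of the graph.

*Dropping parameters.* We claim that if $\pi=\Theta_\nu(V)\ne\bot$ and $\bar\rho/V$ is a step, then
$$\pi\,(\bar\rho/V)\equiv lab_{\Theta_\nu}(\bar\rho).\tag{3}$$
Here the formula for $lab$ is applied to the empty vector as well. We use induction on the length of $\pi$. The case $V=\emptyset$ is trivial.

Otherwise $\pi=\pi'(\Lambda_V/V')$, where $\pi'=\Theta_{\nu'}(V')$ for a neighbour $\nu'$. Let $V_1=pars(\bar\rho)$, regarded also as a vector. Two basic pairs and the inductive hypothesis give
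$$\pi\,(\bar\rho/V)\ \equiv\ \pi\,(V_1/V)\,(\bar\rho/V_1)\ \equiv\ \pi'\,(\Lambda_{V_1}/V')\,(\bar\rho/V_1)\ \equiv\ lab_{\Theta_{\nu'}}(\Lambda_{V_1})\,(\bar\rho/V_1).$$
If $V_1\neq\emptyset$, the last route is $lab_{\Theta_\nu}(\bar\rho)$ by construction. If $V_1=\emptyset$, it is the two-step route $()\,\bar\rho$, which forms a basic pair with the one-step route $\bar\rho=lab_{\Theta_\nu}(\bar\rho)$. This proves (3).

*The plan.* For a non-variable vertex $v$, choose an occurrence $f(t_1,\dots,t_m)$ in it, say at $\nu$ and with type $K(\Lambda)$. Let $V=pars(\Lambda)$. The marked type of this occurrence contains no $\bot$, so $\pi=\Theta_\nu(V)$ is a route. Put $\pi_v=\pi\,(\Lambda/V)\in\Pi$. By a basic pair and (3),
$$\pi_v\,(\tau_i)\equiv\pi\,((\tau_i\Lambda)/V)\equiv lab_{\Theta_\nu}((\tau_i\Lambda)).$$
This is the outermost label of the marked type of $t_i$. In the same way, $\pi_v(\tau)$ is equivalent to the outermost label of the chosen occurrence. The use $(\gamma_i)$ is the outermost label of the $i$th argument of the root.

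So each use of a vertex is equivalent to the outermost label of some occurrence in that vertex. By Lemma 2, all these labels are equivalent. $\square$

**Proof of Theorem 10:** We modify the translation of Subsec. 4.2. Drop $weave$, the arguments $B$ and $C$, and all commands except `down`. For a binary address $e$, write $X\langle e\rangle$ for $X.e.L_\#$. This term has the same type as $X$, and a predicate like $get$ extracts it in $O(|e|)$ steps. We add four kinds of command.

| command | body |
|---|---|
| $\mathtt{base}_{s,t}(E)$, for $t[s]\in\mathcal S$ | $A.L_s.L_t\langle E\rangle=A.L_{t[s]}\langle E\rangle$ |
| $\mathtt{pass}(E,E')$ | $A\langle E\rangle=A\langle E'\rangle\langle E\rangle$ |
| $\mathtt{pass}_s(E,E')$ | $A.L_s\langle E\rangle=A\langle E'\rangle.L_s\langle E\rangle$ |
| $\mathtt{fun}_f(E_0,\dots,E_m)$ | $A.L_{(\tau)}\langle E_0\rangle.val=f(A.L_{(\tau_1)}\langle E_1\rangle.val,\dots,A.L_{(\tau_m)}\langle E_m\rangle.val)$ |

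With $A$ of type $d(\bar u;())$, the two sides of each equation have the same type. So the head condition holds.

Say that $e$ *joins* $\rho$ and $\rho'$ if $Z.L_\rho\langle e\rangle=Z.L_{\rho'}\langle e\rangle$ in every solution. For fixed $e$, this relation is symmetric and transitive. A `base` command at $\pi$ makes its address join a basic pair. Now suppose $e'$ joins $\rho$ and $\rho'$.

- Running $\mathtt{pass}(e,e')$ at both routes makes $e$ join $\rho$ and $\rho'$.
- Running $\mathtt{pass}_s(e,e')$ at both routes makes $e$ join $\rho s$ and $\rho's$.

Take the plan of Lemma 11, and let $\Delta$ be the set of routes that extend a member of $\Pi$ by at most two steps. It is prefix-closed, has size $O(|S|)$, and contains all uses and basic pairs. Scripts will be attached to all routes in $\Delta$.

Congruence closure [DST80] computes $\equiv$ on $\Delta$ in quasi-linear time, by a sequence of merges of classes. Each merge is caused by a pair $(\rho,\rho')$. Either this pair is basic, or it has the form $(\rho_0s,\rho_0's)$ with $\rho_0$ and $\rho_0'$ already in one class.

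While doing this, $front$ keeps a leader for each class. For every other member, it keeps an address joining that member to the leader. At each merge it emits commands as follows.

1. It makes a fresh address join $\rho$ and $\rho'$. For a basic pair, it uses `base`. Otherwise it first joins $\rho_0$ and $\rho_0'$ by another fresh address, through their leader, and then uses $\mathtt{pass}_s$.
2. It joins each member of the smaller class to the leader of the larger one by a fresh address. This takes at most eight `pass` commands, along the chain through the old leader and the two routes $\rho,\rho'$.

A route lies in the smaller class at most $\log_2|\Delta|$ times. So there are $O(|S|\log|S|)$ commands, with addresses of length $O(\log|S|)$.

Finally, each vertex $v$ gets a fresh address $e_v$. By coherence, all uses of $v$ have the same leader, and two `pass` commands per use make $e_v$ join them all. The `fun` commands are placed as before. The clause for $p$ equates $X_i$ with $Z.L_{(\gamma_i)}\langle e^i\rangle.val$. As before, every solution makes $(X_1,\dots,X_q)$ an instance of $(t_1,\dots,t_q)$.

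It remains to give a solution with $X_i=t_i$. In every command $\mathtt{pass}(e,e')$ or $\mathtt{pass}_s(e,e')$, the address $e$ was created after $e'$. Going from the last address to the first, choose finite terms $D_{e'}$ such that
$$D_{e'}\langle e\rangle=D_{e'}.L_s\langle e\rangle=D_e$$
for all later $e$ and all $s\in\mathcal S$, and such that $D_{e_v}.val=t_v$. Then choose $Z$ with $Z.L_\rho\langle e\rangle=D_e$ for all $\rho\in\Delta$ and all addresses $e$.

These terms exist because, in each of them, no prescribed path is a prefix of another. They satisfy all the commands. So $P'$ is $p$-equivalent to $P$, and its total number of steps is quasi-linear in $|S|$. $\square$

## 5 Is Subject Reduction Enough?

Safety implies subject reduction, and a note in [DS00] withdraws an earlier claim that the converse holds. One might still expect the two notions to allow derivations of about the same length. In fact they can be exponentially far apart, so Thm. 5(3) cannot be improved.

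**Example 2.** Take the following declarations and program.

```
leaf : -> tree(U)
fork : tree(list(U)), tree(set(U)) -> tree(U)

full : tree(int)
acc  : tree(U), tree(int)
dup  : tree(U), tree(V), tree(W), tree(int)

full(Z) <- acc(leaf,Z).
acc(X,X).
acc(X,Z) <- dup(X,Y,fork(X,Y),Z).
dup(X,X,T,Z) <- acc(T,Z).
```

Let $t_0=\mathtt{leaf}$ and $t_{i+1}=\mathtt{fork}(t_i,t_i)$. The answers for `full` are the atoms $\mathtt{full}(t_n)$, with cost $2n+2$.

**Theorem 12.** The program of Ex. 2 has subject reduction for the query $\mathtt{full}(Z)$. In every safe `full`-equivalent program, over any extension of the signature, $\mathtt{full}(t_n)$ has cost $\Omega(2^n)$.

**Proof:** Each $t_i$ has the type $\mathtt{tree}(\sigma)$ for every $\sigma$. Under the MGU, the atoms of a skeleton for `full` have the forms $\mathtt{full}(z)$, $\mathtt{acc}(t_i,z)$ and $\mathtt{dup}(t_i,t_i,t_{i+1},z)$, where $z$ is $Z$ or some $t_n$. In addition there is at most one unresolved atom $\mathtt{dup}(t_i,Y,\mathtt{fork}(t_i,Y),Z)$. All these atoms are well typed for $Z:\mathtt{tree(int)}$ and $Y:\mathtt{tree(set(int))}$.

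In $\mathtt{full}(t_n)$, the $2^n$ leaves have pairwise distinct types. So every typed graph for this atom has at least $2^n$ vertices. By Lemma 6, a skeleton $S$ of a safe program yields one with $O(|S|)$ vertices. $\square$

Deransart and Smaus ask whether semi-genericity enlarges the class of useful programs, and they report finding no convincing example. Theorem 10 gives a partial explanation. With ordinary function symbols and a ground entry type, semi-genericity never shortens derivations by more than a polylogarithmic factor.

Type unifiability does shorten them, and Ex. 1 shows where the gain comes from. There `ls` determines $U'$ and only carries $V'$, while `rs` does the reverse. Both parameters occur in the type of the single variable `X`. Type information therefore flows in two directions through one argument, which no division of argument positions can express. This suggests that refinements of the head condition should assign directions to individual parameters.

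## 6 Conclusion

We have compared conditions for subject reduction by the length of the derivations they allow, for ordinary function symbols and an entry predicate of ground type. Restoring the head condition costs at most a polylogarithmic factor for semi-generic programs. The worst case is quadratic for type-unifiable and for safe programs, and exponential for programs that only have subject reduction.

The following points delimit these results.

- We count the steps of successful SLD derivations. The lower bounds hold for every selection rule and search strategy, but they do not cover tabling. The translations generate a skeleton before testing it, so they preserve neither termination nor the cost of search.
- The upper bounds use the assumption that function symbols are ordinary. We make no claim about translating programs over other transparent signatures.
- We do not know whether the logarithmic factors in Thms. 5(2) and 10 are needed.
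- By Thm. 5, a safe program can be made type-unifiable at no more than quadratic cost. Whether quasi-linear cost suffices is open.
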